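# The Price of Valid Shortest Prediction Intervals for Functional Time Series: A Minimax Formula over Convex Smoothness Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of the conditional distribution function are used to build shortest prediction intervals. A convergence rate, however, neither guarantees coverage nor says how short a guaranteed interval can be. We answer this question, up to constants, for a bounded response, a fixed conditioning curve, a known design law, and data that are independent or satisfy $\alpha(j)\le j^{-a}$ with $a\ge2$. Smoothness in the curve is described by an arbitrary convex symmetric class containing the constant 1. The expected conditional coverage must reach the nominal level throughout the model, at every sample size. Length is assessed at laws with bounded conditional densities whose density at the given curve is smooth, positive and has a nondegenerate shortest interval. The minimax excess length is of the order of a sum of two terms: a Legendre-type transform of a modulus of continuity adapted to the mixing rate, and the cost of locating the endpoints. The constants do not depend on the class, the design, $a$ or $n$. If the optimal estimation rate is $n^{-s}$ with $0<s<1/2$, and the density is smooth enough in the response, the optimal excess length is $n^{-s/(1-s)}$. No valid interval whose realized coverage converges at the estimation rate attains it.

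**Keywords:** functional mixing data; conditional distribution function; shortest conditional modal interval; conditional coverage; modulus of continuity; minimax theory

## 1. Introduction

A main reason for estimating the conditional cumulative distribution function (CCDF) of a response given a curve is to obtain predictive regions. Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1] study a smooth $k$NN local linear estimator of the CCDF under strong mixing. They insert it into the shortest conditional modal interval (SCMI) of Yao and Tong [2], and compare methods by average length and coverage frequency. Their theorem concerns the estimation error of the CCDF and addresses neither criterion directly.

We ask the question behind that comparison. Among all intervals whose conditional coverage is guaranteed, how close can the expected length come to that of the true SCMI?

### 1.1. Related Works

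Plug-in predictive regions for time series were studied in [3,4], and minimax estimation of the CCDF from independent functional data in [5]. Without restrictions on the law, nontrivial conditional coverage is impossible [6,7]. Lei and Wasserman [7] construct locally valid bands that are minimax for the symmetric difference from the oracle. Conrad et al. [8] bound the coverage and length errors of localized conformal sets at the rate $n^{-b/(2b+d)}$, up to logarithms, for smoothness $b$ in dimension $d$; see also [9,10]. For time series, Zhai, Cheng and Wu [11] control marginal coverage and length, and use the fact that an error in the center affects length only at second order. We instead impose conditional coverage as an exact constraint and minimize expected length.

Several of our tools have known origins. The duality between moduli of continuity and linear estimators is due to Donoho and Liu [12]. Our first lower bound uses a bias–variance argument of the kind found in [13,14]. The variance bound under mixing is Rio's [15], and processes that repeat rare values were used to show its sharpness by Doukhan, Massart and Rio [16]. Our calibration is a discounted variant of the Robbins–Monro recursion, with a telescoping argument inspired by Gibbs and Candès [17].

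### 1.2. Contribution

In the model of Section 2, with length assessed on the regular laws of Section 3, Theorem 1 gives the minimax excess length up to constants. One formula covers Hölder classes, the local linear expansion in the distance used in [1], and balls of reproducing kernel spaces. It needs no small ball condition, marginal or joint. The theorem also gives the minimax risk for the CCDF itself under mixing.

Theorem 2 converts estimation rates into prediction rates and shows that the two goals conflict. The upper bound rests on a calibration that turns an estimator with known bounds on its bias and mean squared error into an exactly valid interval. It allows negative weights and dependent data.

### 1.3. Organization

Section 2 describes the model. Section 3 contains the theorems and their proofs. Section 4 discusses them and treats particular cases. Section 5 gives a version that does not need the design law, and Section 6 concludes.

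## 2. Methodology

### 2.1. The CCDF Model and Valid Regions

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathcal F\times(0,1]$, where $(\mathcal F,d)$ is a separable semi-metric space. We observe $i=1,\dots,n$. The law $\mu$ of $X_i$ is arbitrary and known. A version $(P_z)_{z\in\mathcal F}$ of the conditional law of $Y_i$ given $X_i=z$ is regarded as part of the law of the process, and $F(y|z)=P_z((0,y])$. Fix a curve $x$ and a level $p=1-\xi\in(0,1)$.

Let $\mathcal G$ be a convex set of measurable functions $\mathcal F\to[-1,1]$ with $\mathcal G=-\mathcal G$ and $1\in\mathcal G$. We assume
$$F(y|\cdot)\in\mathcal G\quad\text{for every }y. \tag{1}$$
Two examples come from [1].

- The Hölder class $\mathcal G^H_b$, $0<b\le1$, requires $|g(z)-g(z')|\le d(z,z')^b$.
- The radial class $\mathcal G^R_b$, $b>0$, requires $|g(z)-\pi(d(z,x))|\le d(z,x)^b$ for some polynomial $\pi$ of degree less than $b$. For $1<b\le2$ this is a quantitative local linear expansion.

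A possibly randomized region $\hat I\subset(0,1]$ is **valid** if
$$\mathbb E\,P_x(\hat I)\ge p \tag{2}$$
for every law in the model. The left side is the coverage, given $X=x$, of a test pair independent of the sample. For independent data it is the usual conditional coverage of $Y_{n+1}$.

### 2.2. Functional Time Series Framework

Let $\alpha(j)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times $\le0$ and $B$ determined by times $\ge j$. Fix $a\in[2,\infty]$ and assume
$$\alpha(j)\le j^{-a},\qquad j\ge1. \tag{3}$$
By convention $a=\infty$ means independence, and then $1/a=0$. The model $\mathcal P$ consists of all laws with design $\mu$ that satisfy (1) and (3).

**Lemma 1** (Rio [15]). *Let $Q_U(u)=\inf\{t\ge0:\mathbb P(|U|>t)\le u\}$. If $U,U'$ are square integrable and their $\sigma$-fields have mixing coefficient $\alpha$, then*
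$$|\operatorname{Cov}(U,U')|\le4\int_0^\alpha Q_U(u)Q_{U'}(u)\,du.$$

Let $\mathcal T$ be the convex set of measurable $T:\mathcal F\to[1,\infty)$ such that $\int_AT\,d\mu\le2\mu(A)^{1-1/a}$ for all Borel $A$. For $a=\infty$ take $\mathcal T=\{1\}$. One can think of $T(z)$ as the number of times that (3) allows an observation at $z$ to be repeated. Put
$$\|g\|^2=\inf_{T\in\mathcal T}\int\frac{g^2}{T}\,d\mu,\qquad V(w)=\sup_{T\in\mathcal T}\int w^2T\,d\mu .$$
Since $g^2/T$ is jointly convex, $\|\cdot\|^2$ is convex. Moreover $\|g\|\le\|g\|_{L^2(\mu)}$, with equality for independent data.

## 3. Results: The Minimax Excess Length

Fix $\beta\ge1$ and $M\geq 2$. Let $\|f\|_\beta$ be the sum of the sup norms of the derivatives of order less than $\beta$ and of the $(\beta+1-\lceil\beta\rceil)$-Hölder constant of the last of them. Let $\mathcal D$ be the set of densities $f\ge1/M$ on $(0,1]$ with $\|f\|_\beta\le M$ for which there are $\lambda$ and $0<y_1<y_2<1$ with
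$$\{f>\lambda\}=(y_1,y_2),\qquad\int_{y_1}^{y_2}f=p,\qquad|f(y)-\lambda|\ge\frac1M\min_j|y-y_j|. \tag{4}$$
Then $I^*=(y_1,y_2]$ is the SCMI. The **regular** laws $\mathcal R\subset\mathcal P$ are those for which every $P_z$ has a density bounded by $M$ and $P_x$ has a density in $\mathcal D$. With $|\cdot|$ denoting Lebesgue measure, define
$$\mathcal E_n=\inf_{\hat I\text{ valid}}\ \sup_{\mathcal R}\big(\mathbb E|\hat I|-|I^*|\big),\qquad R_n=\sup_y\inf_{\hat F}\sup_{\mathcal P}\big(\mathbb E(\hat F-F(y|x))^2\big)^{1/2}.$$

**Remark 1.** Regularity is used only to assess length. Validity is required on all of $\mathcal P$, including discrete and multimodal laws.

For $0<\tau\le1$ let
$$\omega_\tau(\varepsilon)=\sup\{g(x):g\in\mathcal G,\ \sup|g|\le\tau,\ \|g\|\le\varepsilon\},$$
and write $\omega=\omega_1$. The two quantities that govern the problem are
$$\Pi_n=\sup_{g\in\mathcal G}\{g(x)-n\|g\|^2\}=\sup_{\varepsilon\ge0}\{\omega(\varepsilon)-n\varepsilon^2\},$$
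$$\tau_n=\sup\Big\{\tau\in(0,1]:\ \omega_\tau\big(\sqrt{\tau^{1-1/a}/n}\big)\ge\tau^{\beta+1}\Big\}.$$
Constant functions show that $\tau_n>0$ and $\Pi_n\ge1/(4n)$. Since $|g|\le1$ and $\beta\ge1$, both $\Pi_n$ and $\tau_n^{2\beta}$ are at most $\omega(n^{-1/2})$.

**Theorem 1.** *Let $M\ge M_0(\xi,\beta)$. There are $c,C>0$, depending only on $(\xi,\beta,M)$, such that for all $\mu,\mathcal G,x$ as above, all $a\in[2,\infty]$ and all $n\ge1$,*
$$c\,(\Pi_n+\tau_n^{2\beta})\le\mathcal E_n\le C\,(\Pi_n+\tau_n^{2\beta}), \tag{5}$$
$$c\,\omega(n^{-1/2})\le R_n\le C\,\omega(n^{-1/2}). \tag{6}$$
*The upper bound in (5) is attained by a randomized interval. The lower bound holds for all valid measurable regions.*

**Theorem 2.** *In the setting of Theorem 1, fix the model and suppose that $R_n\asymp n^{-s}$ with $0<s<1/2$.*

*(i) If $\beta\ge(1-s+s/a)/(1-2s)$, then $\mathcal E_n\asymp n^{-s/(1-s)}$.*

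*(ii) If valid regions $\hat I_n$ satisfy $\sup_{\mathcal R}\mathbb E(P_x(\hat I_n)-p)^2=O(n^{-2s})$, then*
$$\liminf_n\ n^s\sup_{\mathcal R}\big(\mathbb E|\hat I_n|-|I^*|\big)>0.$$

We first record the geometry of (4). For $f\in\mathcal D$ and a Borel set $I$, let $D(I)=\int_If-p$. Integrating $\lambda-f$ over $I$ and over $I^*$ gives
$$|I|-|I^*|=\frac{D(I)}\lambda+W(I),\qquad W(I)=\frac1\lambda\int_{I\triangle I^*}|f-\lambda|. \tag{7}$$
Let $U_r=\{y:\min_j|y-y_j|\le r\}$, so that $|U_r|\le4r$. We have $1/M\le\lambda\le M$, and $f$ is $M$-Lipschitz. Together with (4), this yields
$$W(I)\ge c|I\triangle I^*|^2,\qquad W(I)\le Cr^2\ \text{ if }I\triangle I^*\subset U_r. \tag{8}$$
For $J=(u,v]$ put $\Delta(J)=\max(|u-y_1|,|v-y_2|)$. Then $J\triangle I^*\subset U_{\Delta(J)}$ and $|J\triangle I^*|\ge c\Delta(J)$. A **grid interval** is an interval $(u,v]$ whose endpoints are multiples of $1/\lceil\sqrt n\rceil$. Put $c_0=\min(p,\xi)/(2M^2)$.

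The proofs rest on four lemmas.

**Lemma 2** (weights).

*(a) For nonempty convex symmetric $\mathcal H\subset\mathcal G$ and $k>0$, there is $w\in L^2(\mu)$ with*
$$\sup_{g\in\mathcal H}\Big|g(x)-\int wg\,d\mu\Big|+\frac{V(w)}{4k}\le\sup_{g\in\mathcal H}\{g(x)-k\|g\|^2\}.$$

*(b) If $\varepsilon>0$ and $\omega_\tau(\varepsilon)\le B$, there is $w$ with $V(w)\le4B^2/\varepsilon^2$ and $|g(x)-\int wg\,d\mu|\le B$ for all $g\in\mathcal G$ with $\sup|g|\le\tau$.*

*(c) Under (3), if $|\psi|\le1$ and $P_z(\psi\ne0)\le\tau\le1$ for all $z$, then*
$$\operatorname{Var}\sum_{i=1}^mw(X_i)\psi(Y_i)\le9m\,\tau^{1-1/a}V(w).$$

**Lemma 3** (calibration). *Let $\mathcal Q$ be any set of stationary laws with $\alpha(j)\le j^{-2}$, and let $\delta\ge1/n$. Suppose that, for every $m\le n$ and every interval $I=(u,v]$, some estimator of $P_x(I)$ from $m$ consecutive observations has an error $e$ with*
$$|\mathbb Ee|+\mathbb Ee^2\le\delta n/m\quad\text{throughout }\mathcal Q. \tag{9}$$
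*Let $J$ be a grid interval computed from the first $\lfloor n/2\rfloor$ observations, with $c_0\le|J|\le1-c_0$. Then there is a randomized interval $\hat I$ such that*
$$p\le\mathbb EP_x(\hat I)\le p+C\delta\quad\text{throughout }\mathcal Q,$$
*and $\mathbb E|\hat I|-|I^*|\le C(\delta+\mathbb E\Delta(J)^2)$ whenever $P_x$ also has a density in $\mathcal D$.*

**Lemma 4** (pilot). *Put $\sigma^2=\Pi_n+\tau_n^{2\beta}$. If $\sigma$ is below a suitable constant, there is an interval $J$ as in Lemma 3 with $\mathbb E\Delta(J)^2\le C\sigma^2$ throughout $\mathcal R$.*

Let $f_0(y)=\frac12+3y(1-y)$. It takes values in $[\frac12,\frac54]$ and belongs to $\mathcal D$ when $M$ is large.

**Lemma 5** (two close processes). *Let $0<\tau\le1$ and $g\in\mathcal G$ with $\sup|g|\le\tau$. Let $q$ vanish outside an interval $S\subset(0,1]$ of length at most $\tau$, with $\int q=0$ and $|q|\le1/(8\tau)$. Suppose that $\tau=1$ or $S\subset(0,\frac12]$. Then $\mathcal P$ contains laws $\mathbb P_0,\mathbb P_1$ with conditional densities $f_0(y)$ and $f_0(y)+g(z)q(y)$, and the divergence $\chi^2=\chi^2(\mathbb P_1\|\mathbb P_0)$ between the two samples satisfies*
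$$\log(1+\chi^2)\le C\big(n\tau^{1/a-1}\|g\|^2+n^{-2}\big).$$

**Proof of Theorem 1.**

*Upper bound in (5).* If $\sigma$ is too large for Lemma 4, use $\hat I=(0,1]$. Otherwise take $w$ from Lemma 2(a) with $\mathcal H=\mathcal G$ and $k=n$, and estimate $P_x(I)$ by $m^{-1}\sum w(X_i)\mathbf 1\{Y_i\in I\}$. The function $z\mapsto P_z(I)$ lies in $2\mathcal G$, so the bias is at most $2\Pi_n$. By Lemma 2(c) the variance is at most $36\Pi_nn/m$. Thus (9) holds on $\mathcal P$ with $\delta=42\Pi_n$, and Lemmas 3 and 4 give the bound.

*The lower bound $c\Pi_n$.* Let $\hat I$ be valid and let $I^*$ be the SCMI of $f_0$. Take $g\in\mathcal G$ with $r=g(x)>0$ and $n\|g\|^2\le1$. Apply Lemma 5 with $\tau=1$ and $q=(|I^*|-\mathbf 1_{I^*})/8$. Then $\chi\le C(\sqrt n\|g\|+1/n)$ and $\mathbb P_0\in\mathcal R$.

Write $\mathfrak e=\mathbb E_0|\hat I|-|I^*|$, $D=\int_{\hat I}f_0-p$ and $Z=|\hat I\triangle I^*|$. Validity under $\mathbb P_0$ gives $\mathbb E_0D\ge0$. By (7) and (8),
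$$\mathbb E_0D\le C\mathfrak e,\qquad \mathbb E_0D^2\le C\,\mathbb E_0Z^2\le C\mathfrak e. \tag{10}$$
With $q_0=|I^*|(1-|I^*|)/8$ we have $\int_{\hat I}q\le Z-q_0$. Validity under $\mathbb P_1$ therefore gives $rq_0\le\mathbb E_1D+r\,\mathbb E_1Z$. By Cauchy–Schwarz,
$$\mathbb E_1D\le\mathbb E_0D+\chi(\mathbb E_0D^2)^{1/2},\qquad(\mathbb E_1Z)^2\le(1+\chi^2)\,\mathbb E_0Z^2.$$
Hence
$$r\le C\Big\{\mathfrak e+\big(\sqrt n\|g\|+1/n\big)(\mathbb E_0D^2)^{1/2}+r\sqrt{\mathfrak e}\Big\}. \tag{11}$$
Choose $g$ with $g(x)-n\|g\|^2\ge\Pi_n/2$. Then $n\|g\|^2\le r\le1$ and $r\ge1/(8n)$. Now (10) and (11) give $r\le C(\mathfrak e+\sqrt{r\mathfrak e})$, so $\mathfrak e\ge cr\ge c\Pi_n/2$.

*The lower bound $c\tau_n^{2\beta}$.* By the definition of $\tau_n$, and after scaling $g$ down, there are $\tau\in[\tau_n/2,1]$ and $g\in\mathcal G$ with
$$\sup|g|\le\tau,\qquad g(x)=\tau^{\beta+1}/2,\qquad\|g\|^2\le\tau^{1-1/a}/n.$$
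Let $y_1<\frac12<y_2$ be the endpoints for $f_0$. Fix a smooth $\kappa$ supported in $\{|u|\le\frac12\min(y_1,\frac12-y_1)\}$, with $\int\kappa=0$, $\kappa(0)>0$ and small $\|\kappa\|_\beta$. Apply Lemma 5 with $q(y)=\tau^{-1}\kappa((y-y_1)/\tau)$. Then $\chi^2\le C$, and under $\mathbb P_1$ the density at $x$ is
$$f_1(y)=f_0(y)+\tfrac12\tau^\beta\kappa((y-y_1)/\tau).$$

For small $\kappa$, uniformly in $\tau$, we have $f_1'\ge f_0'/2$ on $(0,\frac12]$ and $f_1=f_0$ on $[\frac12,1]$. The level set of $f_1$ with mass $p$ is then an interval $I_1^*$ with endpoints $y_1',y_2'$ close to $y_1,y_2$. These derivative bounds give (4), so $\mathbb P_1\in\mathcal R$ for $M\ge M_0$.

The Lipschitz function $f_1$ satisfies $f_1(y_1')=f_1(y_2')$ and $f_1(y_1)-f_1(y_2)=\tau^\beta\kappa(0)/2$. Hence $|I_1^*\triangle I^*|\ge c\tau^\beta$. As in (10), the excess length under each law is at least $c$ times the mean squared measure of the symmetric difference from its own SCMI. Le Cam's two-point argument, with
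$$\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac1{2(1+\chi^2)}, \tag{12}$$
shows that one of the two excess lengths is at least $c\tau^{2\beta}$.

*Proof of (6).* For the upper bound use Lemma 2(b,c) with $\tau=1$ and $\varepsilon=n^{-1/2}$. For the lower bound take $g\in\mathcal G$ with $\|g\|\le n^{-1/2}$ and $g(x)\ge\omega(n^{-1/2})/2$. Apply Lemma 5 with $\tau=1$ and $q=(\mathbf 1_{(0,1/2]}-\mathbf 1_{(1/2,1]})/8$. The two values of $F(\frac12|x)$ differ by $g(x)/16$, and (12) applies. ∎

**Proof of Theorem 2.** Here constants may depend on the model. By (6) and monotonicity, $\omega(\varepsilon)\asymp\varepsilon^{2s}$ on $(0,1]$. Since $\omega_\tau\le\omega$, it follows that
$$\Pi_n\asymp n^{-s/(1-s)},\qquad\tau_n\le Cn^{-s/(\beta+1-s+s/a)}. \tag{13}$$
The condition on $\beta$ gives $\tau_n^{2\beta}\le C\Pi_n$, which proves (i).

For (ii), fix a small $\theta>0$ and choose $g\in\mathcal G$ with $\|g\|\le\theta n^{-1/2}$ and $r=g(x)\ge c\theta^{2s}n^{-s}$. For large $n$, the middle term on the right of (11) is at most $C\theta n^{-s}$. Because $2s<1$, this is below $r/2$ when $\theta$ is small. Thus $r\le C(\mathfrak e+r\sqrt{\mathfrak e})$, which forces $\mathfrak e\ge cr$. ∎

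**Proof of Lemma 2.** (a) Call the right side $\Gamma$. The function $\|\cdot\|^2$ is convex and locally bounded on $L^2(\mu)$, hence continuous. In $L^2(\mu)\times\mathbb R$, the open convex set $\{(v,t):t>\Gamma+k\|v\|^2\}$ is disjoint from the convex set $\{(g,g(x)):g\in\mathcal H\}$. A separating hyperplane cannot be vertical, because the first set projects onto $L^2(\mu)$. So there are $w$ and $B$ with
$$g(x)\le B+\int wg\,d\mu\quad(g\in\mathcal H),\qquad B+\int wv\,d\mu\le\Gamma+k\|v\|^2\quad(v\in L^2(\mu)).$$
By symmetry, $|g(x)-\int wg\,d\mu|\le B$ on $\mathcal H$. For $T\in\mathcal T$ take $v=wT\mathbf 1\{T\le m\}/(2k)$, use $\|v\|^2\le\int v^2T^{-1}d\mu$, and let $m\to\infty$. This gives $B+\int w^2T\,d\mu/(4k)\le\Gamma$.

(b) Apply (a) with $\mathcal H=\{g\in\mathcal G:\sup|g|\le\tau\}$ and $k=B/\varepsilon^2$. If $\|g\|=t\varepsilon$, scaling gives $g(x)\le B\max(1,t)$. Hence $g(x)-k\|g\|^2\le B$.

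(c) The independent case is immediate, so let $a<\infty$. Let $Q$ and $Q_w$ be the functions of Lemma 1 for $w(X)\psi(Y)$ and $w(X)$. Then $Q(u)\le Q_w(u/\tau)$, with $Q_w=0$ beyond 1. At most $u^{-1/a}$ positive lags have $\alpha(j)>u$. By Lemma 1 the variance is at most
$$9m\int_0^1u^{-1/a}Q(u)^2du\le9m\,\tau^{1-1/a}\int_0^1u^{-1/a}Q_w(u)^2du.$$
On an enlarged space write $|w(X)|=Q_w(U)$ with $U$ uniform, and put $T(X)=\mathbb E[U^{-1/a}|X]\ge1$. The last integral equals $\int w^2T\,d\mu$. Also
$$\int_AT\,d\mu\le\int_0^{\mu(A)}u^{-1/a}du\le2\mu(A)^{1-1/a},$$
so $T\in\mathcal T$. ∎

**Proof of Lemma 3.** We may assume that $\delta$ is below a suitable constant, since otherwise $(0,1]$ works. In particular $n$ is large.

*Blocks.* Put $K=\lfloor\sqrt{n/8}\rfloor$ and $m_j=\lfloor n/(8j^2)\rfloor\ge n/(16j^2)$ for $j\le K$. Since $\sum2m_j<n/2$, the second half of the sample contains consecutive segments of lengths $2m_j$. Discard the first $m_j$ observations of segment $j$. Apply the given estimator to the remaining ones and clip it to $[-1,2]$, obtaining $\hat P_j(I)$.

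Clipping reduces the error $e$ and moves the estimate by at most $(|e|-1)_+\le e^2$. So $e_j(I)=\hat P_j(I)-P_x(I)$ satisfies
$$|e_j(I)|\le2,\qquad|\mathbb Ee_j(I)|+\mathbb Ee_j(I)^2\le Cj^2\delta.$$

*A family of intervals.* Write $J=(u,v]$. For grid values $t\in[-2,2]$ let $J_t=(u-t,v+t]\cap(0,1]$, and put $G(t)=P_x(J_t)$ and $\hat G_j(t)=\hat P_j(J_t)$. Extend $G$ and $\hat G_j$ by linear interpolation. For other $t$, define $J_t$ by rounding $t$ at random to an adjacent grid value, with mean $t$. Its coverage, averaged over the rounding, is $G(t)$.

For every law, $G=0$ on $[-2,-1]$ and $G=1$ on $[1,2]$. If $P_x$ has a density in $\mathcal D$, then also
$$c_1\le\frac{G(t)-G(0)}t\le2M\qquad(0<|t|\le2),\qquad c_1=\frac{c_0}{2M}. \tag{14}$$

*The recursion.* Let $\eta=1/(2M)$ and $c_2=\eta\min(p,\xi/2)$. Fix $\rho<1$ with $\rho>1-\eta c_1$ and $2\rho>2-c_2$. For a level $p'\in[p,1-\xi/2]$ chosen below, set $t_1=0$ and
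$$t_{j+1}=\operatorname{clip}_{[-2,2]}\ \frac{t_j-\eta(\hat G_j(t_j)-p')}\rho. \tag{15}$$
Independently draw $j^*$ with $\mathbb P(j^*=j)=(1-\rho)\rho^{j-1}$. Output $\hat I=J_{t_{j^*}}$ if $j^*\le K$, and $\hat I=(0,1]$ otherwise.

*Errors at the random thresholds.* Let $e_j=\hat G_j(t_j)-G(t_j)$. It is a convex combination $\sum_Iv_Ie_j(I)$ over the at most $Cn$ grid intervals, with coefficients determined before segment $j$. Also $e_j^2\le\sum_Iv_Ie_j(I)^2$. By Lemma 1, the covariances of $v_I$ with $e_j(I)$ and with $e_j(I)^2$ are at most $Cm_j^{-2}$ in absolute value. Hence
$$|\mathbb Ee_j|+\mathbb Ee_j^2\le Cj^2\delta+Cnm_j^{-2}\le Cj^4\delta. \tag{16}$$

*Coverage.* For every law and every $|t|\le2$,
$$|t-\eta(G(t)-p')|\le2-c_2.$$
Indeed, the left side is at most $3/2$ when $|t|\le1$, and otherwise $G(t)$ is 0 or 1. Since $2-c_2<2\rho$, the clipping in (15) removes at most $C(|e_j|-c)_+\le Ce_j^2$. Thus
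$$\rho t_{j+1}=t_j-\eta\big(G(t_j)-p'+e_j\big)+r_j,\qquad|r_j|\le Ce_j^2.$$
Multiply by $\rho^{j-1}$ and sum. The thresholds telescope:
$$\eta\sum_{j\le K}\rho^{j-1}\big(G(t_j)-p'\big)=-\rho^Kt_{K+1}+\sum_{j\le K}\rho^{j-1}(r_j-\eta e_j).$$
Take expectations, and use (16) and $\rho^K\le C/n$. We obtain $|\mathbb EP_x(\hat I)-p'|\le C_1\delta$, with $C_1$ independent of $p'$ and of the law. The choice $p'=p+C_1\delta$ proves the coverage statement.

*Length.* Suppose that $P_x$ has a density in $\mathcal D$. By (14),
$$\rho|t_{j+1}|\le(1-\eta c_1)|t_j|+\eta|G(0)-p'|+\eta|e_j|,$$
and $|G(0)-p'|\le2M\Delta(J)+C_1\delta$. Since $(1-\eta c_1)/\rho<1$, Minkowski's inequality and (16) give $\mathbb Et_j^2\le C(\mathbb E\Delta(J)^2+j^4\delta)$.

By (8), $W(J_t)\le C(\Delta(J)^2+t^2+1/n)$. Averaging over $j^*$ gives $\mathbb EW(\hat I)\le C(\mathbb E\Delta(J)^2+\delta)$. Identity (7) and the upper bound on coverage complete the proof. ∎

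**Proof of Lemma 4.** As $\sigma$ is small, $n$ is large and $\tau=2\tau_n\le\frac12$. By the definition of $\tau_n$, Lemma 2(b) applies with $B=\tau^{\beta+1}$ and $\varepsilon^2=\tau^{1-1/a}/n$. Let $w$ be the resulting weight.

*A density estimate.* Choose a step function $\kappa$ supported in $[0,1]$ with integral 1 and vanishing moments of every order $1\le k<\beta$. Put $\psi_y(v)=\kappa((v-y)/\tau)$ for $y\le\frac12$, and $\psi_y(v)=\kappa((y-v)/\tau)$ otherwise. Under a regular law, $z\mapsto\int\psi_y\,dP_z$ lies in $C\mathcal G$ and is bounded by $C\tau$. On a block of length $m=\lfloor n/10\rfloor$, consider
$$\frac1{m\tau}\sum_i w(X_i)\psi_y(Y_i).$$
As an estimator of the density $f(y)$ of $P_x$, it has bias at most $C\tau^\beta+CB/\tau$. By Lemma 2(c), its variance is at most $CB^2/\tau^2$. Its mean squared error is therefore at most $C\sigma^2$.

Take the median over three such blocks in the first half of the sample, separated by gaps of length $m$, and clip it to $[1/M,M]$. Its error exceeds $r\le M$ only if two block errors do. This has probability at most
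$$C\sigma^4/r^4+3\alpha(m)\le C\sigma^4/r^4,$$
because $\sigma^2\ge1/(4n)$. So the error has $L^3$ norm at most $C\sigma$. Dividing the estimate by its integral gives a density $\hat f$ with values in $[M^{-2},M^2]$. By Minkowski's inequality, $e=\hat f-f$ satisfies
$$\sup_y\mathbb E|e(y)|^3\le C\sigma^3. \tag{17}$$

*The plug-in interval.* Let $J^\circ$ be the leftmost shortest interval with $\hat f$-mass $p$, and let $J$ be its rounding to the grid. For every sample, $p/M^2\le|J^\circ|\le1-\xi/M^2$, so $c_0\le|J|\le1-c_0$.

Put $Z=\int|e|$ and $\Delta=\Delta(J^\circ)$. Widen or shrink $I^*$ to an interval $I'$ of $\hat f$-mass $p$, so that $\Delta(I')\le M^2Z$. Since $|J^\circ|\le|I'|$, (7) and (8) give
$$c\Delta^2\le W(J^\circ)\le CZ^2+M\int_{J^\circ\triangle I'}|e|.$$
Hence either $\Delta\le CZ$, or $\int_{U_\Delta}|e|\ge c\Delta^2$. By (17) and Markov's inequality,
$$\mathbb P(r<\Delta\le2r,\ \Delta>CZ)\le\mathbb P\Big(\int_{U_{2r}}|e|\ge cr^2\Big)\le C(\sigma/r)^3.$$
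Summing over $r=2^k\sigma$, $k\ge0$, and using $\mathbb EZ^2\le C\sigma^2$, we get $\mathbb E\Delta^2\le C\sigma^2$. Rounding changes $\Delta$ by at most $n^{-1/2}\le2\sigma$. ∎

**Proof of Lemma 5.** Let $F_0$ be the distribution function of $f_0$. In both allowed cases, $|\int_0^yq|\le1-F_0(y)$. Thus $F_0(y)+g\int_0^yq$ is an absolutely convex combination of $1$ and $g$, and (1) holds.

Let $\nu(dz,dy)=\mu(dz)f_0(y)\,dy$ and $h(z,y)=g(z)q(y)/f_0(y)$, so $|h|\le\frac14$. We need processes with marginals $\nu$ and $(1+h)\nu$. For $a=\infty$ take independent samples, for which
$$\log(1+\chi^2)\le n\int h^2d\nu\le n\|g\|^2/\tau.$$

*Holding times.* For $a<\infty$ choose $T\in\mathcal T$ with $\int g^2T^{-1}d\mu\le\|g\|^2+\tau n^{-3}$. The definition of $\mathcal T$ implies $\mu(T>t)\le(2/t)^a$. Let $N^\circ(z,y)=\lceil T(z)\tau^{-1/a}/8\rceil$ for $y\in S$, let $N^\circ=1$ otherwise, and put $N=\min(N^\circ,n)$. For integers $j\ge1$,
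$$\nu(N^\circ>j)\le2(4j)^{-a}\le j^{-a}/8. \tag{18}$$

*The law $\mathbb P_0$.* Independently at each $i\in\mathbb Z$, start an episode with a mark $v$ drawn from the subprobability measure $\mathbf 1\{N\ge2\}\nu/N$. With the remaining probability, start none. The episode covers times $i,\dots,i+N(v)-1$. If exactly one episode covers time $t$, let $(X_t,Y_t)$ be its mark. Otherwise use an independent fresh draw.

The episodes contribute $\varrho\nu$ to the marginal law, where $\varrho=0$ on $\{N=1\}$ and, on $\{N\ge2\}$,
$$\varrho(v)=\frac1{N(v)}\sum_{k=0}^{N(v)-1}\mathbb P(\text{no episode started at a time other than }-k\text{ covers }0).$$
The expected number of episodes covering 0 is $\nu(N\ge2)\le\frac18$. So $\varrho\in[\frac78,1]$ on $\{N\ge2\}$, and $\varrho$ is a function of $N$. Give the fresh draws the law proportional to $(1-\varrho)\nu$. The process is then stationary with marginal $\nu$.

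*The law $\mathbb P_1$.* Multiply the law of the marks by $1+h/\varrho$, and that of the fresh draws by $1+h\mathbf 1\{N=1\}$. On $\mathcal F\times S$ the function $N$ depends only on $z$, and $\int q=0$. Hence $\int h\,\varphi(N)\,d\nu=0$ for every $\varphi$. So total masses and the law of the episode lengths are unchanged, and the new marginal is $(1+h)\nu$.

*Mixing.* Delete all episodes started at times $\le0$. The resulting process from time $j\ge1$ onward is independent of the original process up to time 0. It differs from the original future only if a deleted episode covers $j$. Under either law, (18) therefore gives
$$\alpha(j)\le\sum_{k\ge j}\int\frac{\mathbf 1\{N>k\}}N\,d\nu\le\nu(N>j)\le j^{-a}.$$

*Divergence.* Under both laws the sample is the same function of fewer than $2n$ episode variables and $n$ fresh draws, all independent. Hence $\log(1+\chi^2)\le Cn\int h^2N^{-1}d\nu$. Where $N=N^\circ$ and $h\ne0$, we have $1/N\le8\tau^{1/a}/T$. Also $\int q^2/f_0\le1/\tau$. The set where $N<N^\circ$ has measure at most $n^{-2}$, and there $N=n$. Thus
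$$n\int\frac{h^2}N\,d\nu\le8n\tau^{1/a-1}\int\frac{g^2}T\,d\mu+n^{-2},$$
and the choice of $T$ proves the lemma. ∎

## 4. Discussions and Comments

### 4.1. Bias and Variance in Prediction

Estimation balances squared bias against variance. By (7), the expected length responds linearly to the mean of the coverage error and quadratically to its fluctuations. Validity forces that mean to offset the worst possible bias. Prediction therefore balances the bias itself against the variance, and $\Pi_n$ measures this balance. The term $\tau_n^{2\beta}$ is the separate cost of finding the two points at which the conditional density takes the same value.

### 4.2. On the Impact of This Contribution

For polynomial rates and sufficient smoothness in the response, Theorem 2 replaces the exponent $s$ by the larger exponent $s/(1-s)$, whatever convex class produced it. The gain has a cost. By part (ii), the realized coverage of a length-optimal interval must fluctuate more than an optimal estimate of the CCDF does. A user who wants accurate coverage on the particular sample at hand, and a user who wants guaranteed expected coverage with minimal average length, should tune differently.

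### 4.3. Some Particular Cases

Let $\phi_x(h)=\mu\{z:d(z,x)\le h\}$. For $\mu(A)>0$,
$$\|g\mathbf 1_A\|^2\le\sup|g|^2\,\mu(A)^{1+1/a},\qquad\frac1{\mu(A)}\int_A|g|\,d\mu\le\frac{\sqrt2\,\|g\|}{\mu(A)^{(1+1/a)/2}}. \tag{19}$$
For $a<\infty$, the first bound follows from the choice $T=1+\mu(A)^{-1/a}\mathbf 1_A$, and the second from Cauchy–Schwarz. Both are clear for $a=\infty$. Put $g_h=(h^b-d(\cdot,x)^b)_+$. For $h\le1$ it belongs to $\mathcal G_b^R$, and also to $\mathcal G_b^H$ when $b\le1$. The corollaries below are in the setting of Theorem 1.

- **The Hölder case with an arbitrary design.**

**Corollary 1.** *For $\mathcal G_b^H$, we have $\Pi_n\asymp\min(1,h_n^b)$, where $h_n=\inf\{h>0:nh^b\phi_x(h)^{1+1/a}\ge1\}$. If $-\log\phi_x(h)\asymp h^{-\gamma}$ as $h\to0$, with $\gamma>0$, then $\mathcal E_n\asymp R_n\asymp(\log n)^{-b/\gamma}$.*

**Proof.** For $h<\min(1,h_n)$, the function $g_h/2$ gives $\Pi_n\ge h^b/4$. Averaging over the ball gives
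$$g(x)\le h^b+\sqrt2\,\|g\|\,\phi_x(h)^{-(1+1/a)/2}.$$
Hence $\Pi_n\le\frac32h^b$ for $h>h_n$. In the exponential case $h_n\asymp(\log n)^{-1/\gamma}$. The same display, with $h$ a large multiple of $h_n$, gives $\omega(n^{-1/2})\le Ch_n^b$. Apply Theorem 1. ∎

So for exponential small balls, which are typical of Gaussian curves, neither the mixing rate nor the change of criterion alters the rate.

- **Local linear and higher-order expansions in the distance.** Polynomial small balls occur, for example, with a projection semi-metric when the scores have a positive continuous density at $x$.

**Corollary 2.** *Let $\phi_x(h)\asymp h^\gamma$ as $h\to0$, with $\gamma>0$, and put $\gamma_a=\gamma(1+1/a)$. For $\mathcal G_b^H$ or $\mathcal G_b^R$,*
$$R_n\asymp n^{-b/(2b+\gamma_a)},\qquad\mathcal E_n\asymp n^{-b/(b+\gamma_a)}+n^{-2\beta/\{(\beta+1)(2+\gamma_a/b)-1+1/a\}}.$$
*The first term determines the order of $\mathcal E_n$ exactly when $\beta\ge1+b/\gamma$.*

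**Proof.** Put $s=b/(2b+\gamma_a)$. By (19), $\|g_h\|^2\le Ch^{2b+\gamma_a}$, so $\omega(\varepsilon)\ge c\varepsilon^{2s}$. Taking $h^b=\tau^{\beta+1}$ also shows that $\tau_n$ is at least of the order of its bound in (13).

Conversely, fix $\theta\in(0,1)$ with $\phi_x(\theta h)\le\phi_x(h)/2$ for small $h$. The shells $\theta^{2k+1}h<d(z,x)\le\theta^{2k}h$, for integers $0\le k<b$, have mass of order $h^\gamma$. Let $g\in\mathcal G_b^R$, which contains $\mathcal G_b^H$ when $b\le1$. By (19), each shell contains a point at which $|\pi(d(z,x))|\le h^b+C\|g\|h^{-\gamma_a/2}$. Lagrange interpolation at these separated nodes bounds $g(x)=\pi(0)$ by a constant multiple of the same quantity. Optimizing over $h$ gives $\omega(\varepsilon)\le C\varepsilon^{2s}$. Now use (5), (6) and (13). ∎

- **Reproducing kernel classes.** These need no condition on small balls. Consider a bounded measurable kernel on $\mathcal F$ whose Hilbert space, with norm $\|\cdot\|_{\mathcal K}$, contains the constants. Take $\mathcal G=\{g:\sup|g|\le1,\ \|g\|_{\mathcal K}\le L\}$ with $L\ge\|1\|_{\mathcal K}$, and put
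$$\mathcal N(t)=\sup\{g(x)^2:\|g\|_{L^2(\mu)}^2+t\|g\|_{\mathcal K}^2\le1\}.$$

**Corollary 3.** *For independent data, suppose that $\mathcal N(t)\asymp t^{-\theta}$ as $t\to0$, with $0<\theta<1$, and that $\beta\ge(1+\theta)/(2\theta)$. Then $\mathcal E_n\asymp n^{-(1-\theta)/(1+\theta)}$.*

**Proof.** The class lies between two multiples of the unit ball of $\|\cdot\|_{\mathcal K}$. Hence $\omega(\varepsilon)\asymp\varepsilon\,\mathcal N(\varepsilon^2)^{1/2}$, and Theorem 2(i) applies with $s=(1-\theta)/2$. ∎

## 5. Application to Functional Time Series Prediction

The optimal weights depend on $\mu$, but Lemma 3 accepts any estimator that satisfies (9), and any pilot interval. One can use the $k$NN local linear SCMI of [1] as the pilot, after rounding it to the grid and restricting its length to $[c_0,1-c_0]$. Under a Hölder condition, the calibration then needs only a lower bound on the probability of one ball.

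**Corollary 4.** *Let $0<b\le1$, $h>0$, $0<\phi_0\le1$ and $\delta=h^b+1/(n\phi_0^{1+1/a})$. Any pilot $J$ as in Lemma 3 can be calibrated, without knowledge of $\mu$, to be valid for all stationary laws that satisfy (3), condition (1) with $\mathcal G_b^H$, and $\phi_x(h)\ge\phi_0$. When $P_x$ has a density in $\mathcal D$, the excess length is at most $C(\delta+\mathbb E\Delta(J)^2)$.*

**Proof.** Let $B$ be the ball of radius $h$ about $x$. Estimate $P_x(I)$ by the proportion $\hat P$ of responses in $I$ among observations with $X_i\in B$, taking 0 if there are none. The number $\bar P=\mathbb P(Y\in I\,|\,X\in B)$ is within $\min(1,2h^b)$ of $P_x(I)$. Put $e=\hat P-\bar P$ and
$$\hat N=\frac1{m\phi_x(h)}\sum_i\mathbf 1_B(X_i),\qquad\hat A=\frac1{m\phi_x(h)}\sum_i\mathbf 1_B(X_i)\big(\mathbf 1_I(Y_i)-\bar P\big).$$
By Lemma 2(c), the centered variables $\hat A$ and $1-\hat N$ have variances at most $v=18/(m\phi_0^{1+1/a})$. We have $e=\hat A+e(1-\hat N)$ and $|e|\le1$. Hence $\mathbb Ee^2\le4v$, and then $|\mathbb Ee|\le2v$. So (9) holds with a constant multiple of $\delta$. ∎

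## 6. Conclusions and Perspectives

In the model studied here, the cost of guaranteeing the coverage of a shortest prediction interval is of order $\Pi_n+\tau_n^{2\beta}$, while the cost of estimating the CCDF is of order $\omega(n^{-1/2})$. This holds for every convex symmetric class containing 1, every design, and every mixing exponent $a\ge2$.

Several questions remain open. Our constants are not sharp, and the interval is randomized and tuned to a known class. The general theorem uses the design law, a requirement that Section 5 removes only for the calibration step under a Hölder condition. We do not treat unbounded or censored responses, or mixing exponents below 2. Finally, the conditioning curve is fixed, as in the theorem of [1]. Conditioning on the last observed curve of the same dependent trajectory is a different problem.
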